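\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Aff}{\mathrm{Aff}}

\title{\bf A sharp time horizon threshold for LawPAL inference in the stochastic SIR model with over-dispersed reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximizer of the LawPAL approximate likelihood of \citet{w25} is analyzed as the population size $n$ and time horizon $T$ grow together. The setting is that paper's SIR model, with known initial proportions, truncated Gaussian reporting probabilities and parameters in a compact set. Let $r$ be the factor by which incidence eventually decays, $L_n=\log n/\log(1/r)$ and $H=\min(T,\lfloor L_n\rfloor)$. We show that: 1) the reporting parameters are estimated consistently if and only if $\limsup T/L_n\le1$; 2) under an identifiability condition and a generic non-degeneracy condition, and for $T\le L_n+O(\sqrt{L_n})$, the errors in the reporting parameters, the reproduction number and $r$ have orders $H^{-1/2}$, $H^{-1}$ and $H^{-2}$; 3) no estimator improves on these rates in the local minimax sense, even from an infinite record. A one-line correction to LawPAL removes the upper limits on $T$. The identifiability condition cannot be dropped: there are pairs of SIR parameters that no estimator separates consistently.
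\end{abstract}

\section{Introduction}

Since \citet{km27}, outbreaks have been modeled by sorting individuals into disease states and specifying how they move between them. When the movements are random and partially reported, the likelihood is a sum over unobserved epidemics and is usually approximated. \citet{wr21} and \citet{wwr23} do this by replacing the filtering distributions with multinomial and Poisson distributions respectively. The latter prove that the resulting estimator is consistent as the population size $n$ grows, for a fixed time horizon $T$ and non-random reporting probabilities.

\citet{w25} allows over-dispersion by drawing a new reporting probability at each step from a truncated Gaussian distribution. His algorithm, Laplace approximations within Poisson Approximate Likelihoods (LawPAL), integrates these probabilities out deterministically. He proves that its filter is asymptotically exact for fixed $T$. In simulations of an SIR model, its maximizer approaches the truth as $n$ and $T$ both grow. Consistency and identifiability in this joint regime are left open in Section 5.1 of that paper.

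We settle these questions for the same SIR model, with known initial proportions and a compact parameter set. Limiting incidence behaves like $Ar^t$ for large $t$, so an outbreak lasts about $L_n=\log n/\log(1/r)$ steps. We show that the LawPAL estimator of the reporting parameters is consistent exactly when $T\le(1+o(1))L_n$, and that the LawPAL posterior has the same threshold. Longer records fail because LawPAL assigns a ``probability'' above one to the zero counts that follow extinction. All the designs in the parameter recovery study of \citet{w25} have $T<L_n$.

We then determine what any method could achieve. Suppose that $(A,r)$ determines the transmission parameters, with non-singular Jacobian, and put $H=\min(T,\lfloor L_n\rfloor)$. After a small correction, LawPAL estimates the reporting parameters at rate $H^{-1/2}$, the reproduction number at rate $H^{-1}$, and $r$ at rate $H^{-2}$, for every $T\to\infty$. We find the limit laws and prove matching lower bounds on the rates. In particular, a complete outbreak determines the reproduction number only to order $1/\log n$. We also show that distinct SIR parameters can share $(A,r)$, and that no estimator is consistent at both.

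Earlier lower bounds for SIR inference, by \citet{baek20} and \citet{mel22}, concern the early part of an outbreak under other observation models. \citet{pen14} estimates an infection parameter from the decay phase of a branching model. \citet{ogd17} gives general conditions under which an approximate likelihood inherits the behavior of the exact one. A recent preprint (arXiv:2612.37282) links inconsistency of adaptive quadrature to vanishing curvature, whereas the curvature here is bounded below. The Poisson linear program in our limit law is known from regression with one-sided errors \citep{smith94,knight01,ch04}. Our lower bounds use Le Cam's two-point method and products of Hellinger affinities, as in \citet{kak48}. The main work is to control the LawPAL recursion at wrong parameter values and through extinction.

Section \ref{sec:model} sets out the model and Section \ref{sec:lawpal} the approximate likelihood. Section \ref{sec:filter} develops time-uniform bounds. The three theorems are in Section \ref{sec:theory}, and Section \ref{sec:example} relates them to the earlier simulations.

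\section{Model}\label{sec:model}

\subsection{Notation}
Limits are taken as $n\to\infty$ with $T=T_n\to\infty$. A star marks quantities evaluated at the true parameter. Positive constants $c,C$ may change between lines, but do not depend on $n$, $t$ or the candidate parameter. We write $x\asymp y$ for $cy\le x\le Cy$, and $\Rightarrow$ for convergence in distribution.

\subsection{Latent SIR model}
Fix a known $s_0\in(0,1)$ and put $i_0=1-s_0$. Let $\theta=(\beta,\gamma)$ and $\rho=e^{-\gamma}$. Initially $S_0\sim\mathrm{Bin}(n,s_0)$ and $I_0=n-S_0$. For $t\geq1$,
\[
S_t=S_{t-1}-Z_t,\qquad I_t=I_{t-1}+Z_t-D_t,
\]
where $Z_t\sim\mathrm{Bin}(S_{t-1},1-e^{-\beta I_{t-1}/n})$ and $D_t\sim\mathrm{Bin}(I_{t-1},1-\rho)$ are independent given the past. The reproduction number of this discrete time model is $R=\beta/(1-\rho)$.

\subsection{Over-dispersed reporting}
Let $\varphi=(\mu,\sigma^2)$ and $G(\varphi)=-\log\PP\{0\le\mathcal N(\mu,\sigma^2)\le1\}>0$. The reporting probabilities $q_t$ are independent of each other and of the epidemic, with density
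\[
f_\varphi(q)=(2\pi\sigma^2)^{-1/2}\exp\{G(\varphi)-(q-\mu)^2/(2\sigma^2)\},\qquad 0\le q\le1 .
\]
We observe conditionally independent counts $y_t\sim\mathrm{Bin}(Z_t,q_t)$, $t\le T$. Parameters range over compact rectangles $\Theta\subset(0,\infty)^2$ and $\Phi\subset(0,1)\times(0,\infty)$, with $\theta_*$ and $\varphi_*$ in their interiors. Since $0<\mu<1$, we have $\partial G/\partial\sigma^2>0$.

\section{Approximate marginal likelihood}\label{sec:lawpal}

Algorithm \ref{alg} is LawPAL written out for this model. Here $\bar S_t$ and $\bar I_t$ are the Poisson intensities of the first two compartments, and $\bar n_t$ is the total intensity. We follow the derivation in Section 3.2 of \citet{w25}, correcting misprints in the displayed formulas (the sign under the root, some exponents and some missing logarithms). The mode $\bar q_t$ is defined there as the maximizer of a joint density which vanishes for $q>1$, so we cap it at one. We use $0/0=0\log0=0$.

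\begin{algorithm}[ht]
\caption{LawPAL for the SIR model}\label{alg}
\begin{algorithmic}[1]
\State $(\bar S_0,\bar I_0,\bar n_0)\gets(ns_0,ni_0,n)$
\For{$t\ge1$}
\State $\Lambda_t\gets\bar S_{t-1}(1-e^{-\beta\bar I_{t-1}/\bar n_{t-1}})$
\State $\bar q_t\gets\min\big\{1,\frac12\big(\mu-\Lambda_t\sigma^2+\sqrt{(\mu-\Lambda_t\sigma^2)^2+4y_t\sigma^2}\big)\big\}$
\State $v_t\gets(y_t/\bar q_t^2+1/\sigma^2)^{-1}$
\State $\ell_t\gets y_t\log(\bar q_t\Lambda_t)-\bar q_t\Lambda_t-\log y_t!+\log f_\varphi(\bar q_t)+\frac12\log(2\pi v_t)$
\State $\Delta_t\gets y_t-\bar q_t\Lambda_t$
\State $(\bar S_t,\bar I_t,\bar n_t)\gets(\bar S_{t-1}-\Lambda_t,\ \rho\bar I_{t-1}+\Lambda_t+\Delta_t,\ \bar n_{t-1}+\Delta_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $\Lambda_t+\Delta_t\ge0$. Define $\psi_t=\ell_t+\log y_t$ if $y_t\ge1$, and $\psi_t=\ell_t-G(\varphi)$ if $y_t=0$. For $x>0$ put
\[
h_\varphi(x)=\log x+G(\varphi)-\tfrac12\log(2\pi\sigma^2)-\frac{(x-\mu)^2}{2\sigma^2},\qquad
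\kl(y,x)=y\log\frac yx-y+x .
\]
Thus $h_\varphi(x)=\log\{xf_\varphi(x)\}$ for $x\le1$, and $h_\varphi$ is Lipschitz in $(\log x,\varphi)$ for bounded $x$.

\begin{lemma}\label{lem:step}
(a) If $\bar q_t<1$ then $\Delta_t=\bar q_t(\bar q_t-\mu)/\sigma^2$, so $|\Delta_t|\le C$. If $\bar q_t=1$ then $\Delta_t=y_t-\Lambda_t>0$.

(b) If $y_t\ge1$ then, with $0<\varsigma(y)<1/(12y)$ the remainder in Stirling's formula,
\[
\psi_t=h_\varphi(\bar q_t)-\kl(y_t,y_t-\Delta_t)-\tfrac12\log\{1+\bar q_t^2/(\sigma^2y_t)\}-\varsigma(y_t).
\]

(c) If $y_t=0$ then $-\Lambda_t\le\psi_t\le0$.
\end{lemma}
\begin{proof}
The mode maximizes the concave function $y_t\log q-q\Lambda_t-(q-\mu)^2/(2\sigma^2)$ on $[0,1]$, and (a) is its optimality condition. Part (b) follows by substituting Stirling's formula. If $y_t=0$ then $v_t=\sigma^2$, and $\psi_t$ is the maximum of that concave function. This is at most zero and at least the value at $q=\mu$.
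\end{proof}

Let $k_n$ be the number of zeros among $y_1,\dots,y_T$, and let $\Psi(\theta,\varphi)=\sum_{t\le T}\psi_t$. Up to a term free of the parameters, the LawPAL log-likelihood $\sum_{t\le T}\ell_t$ equals
\begin{equation}\label{eq:crit}
\Psi(\theta,\varphi)+k_nG(\varphi).
\end{equation}
We write $(\hat\theta,\hat\varphi)$ for any measurable maximizer over $\Theta\times\Phi$. By Lemma \ref{lem:step}(c), the approximate probability of a zero count tends to $e^{G(\varphi)}>1$ as $\Lambda_t\to0$. The \emph{corrected LawPAL} subtracts $G(\varphi)$ from $\ell_t$ whenever $y_t=0$, and so maximizes $\Psi$ alone.

\section{Time-uniform filtering theory}\label{sec:filter}

\paragraph{The limiting epidemic.}
The large population limit is $(s_t,i_t)=F_\theta(s_{t-1},i_{t-1})$, given by
\[
N_t=s_{t-1}(1-e^{-\beta i_{t-1}}),\qquad s_t=s_{t-1}-N_t,\qquad i_t=\rho i_{t-1}+N_t .
\]
We have $i_{t+1}/i_t=g(s_t,i_t)$ for the entire function $g(s,i)=\rho+s(1-e^{-\beta i})/i$. Let $r_0\in(0,1)$ solve $r_0e^{1-r_0}=s_0$.

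\begin{lemma}\label{lem:det}
(a) The limit $s_\infty$ is positive and $r:=\rho+\beta s_\infty<1$. The pair $(R,r)$ is a system of analytic coordinates for $\theta\in(0,\infty)^2$.

(b) There is an analytic function $A(\theta)>0$ such that, uniformly on compact sets,
\[
\log N_t=\log A+t\log r+\epsilon_t(\theta),\qquad |\epsilon_t|+|\nabla\epsilon_t|\le Ce^{-ct},\qquad i_t\asymp r^t .
\]

(c) Call distinct points of $(0,\infty)^2$ \emph{twins} if they have the same $(A,r)$. For each $r\in(r_0,1)$, all but at most one of the points with that value of $r$ have a twin. In the coordinates $(R,r)$, $\partial A/\partial R\ne0$ for almost every $\theta\in(0,\infty)^2$.
\end{lemma}
\begin{proof}
(a) We have $(1-\rho)\sum_t i_t\le1$, so $i_t\to0$ and $s_\infty>0$. The quantity $\log s_t-R(s_t+i_t)$ is constant, so $\log s_\infty-Rs_\infty=\log s_0-R<\log s_0-Rs_0$. Since $\log s-Rs$ decreases on $[1/R,\infty)$, we get $Rs_\infty<1$. Thus $x=Rs_\infty$ is the root in $(0,1)$ of $xe^{-x}=s_0Re^{-R}$, an analytic function of $R$ with $x\le r_0$. The claims follow from
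\begin{equation}\label{eq:r}
1-r=(1-\rho)(1-x).
\end{equation}

(b) Fix a real $\theta_0$ and a time at which its orbit is very near $(s_\infty,0)$. For complex $\theta$ near $\theta_0$, induction shows that the orbit then stays in a small neighborhood where $|g|\le e^{-c}$, because $|s_{t+1}-s_t|\le C|i_t|$. Hence, uniformly in these $\theta$, $i_{t+1}/i_t=r\{1+O(e^{-ct})\}$ and $N_{t+1}/i_t=\beta s_\infty\{1+O(e^{-ct})\}$. So $i_t/r^t$ and $N_t/r^t$ converge geometrically to non-vanishing holomorphic functions. Cauchy's estimate bounds the gradient, and a finite cover gives uniformity.

(c) Fix $r>r_0$. By \eqref{eq:r}, its level set is a curve parameterized by all $R\in(0,\infty)$, along which $\beta\asymp R$. Since $s_1\le e^{-\beta i_0}$, both $\beta s_1$ and $\beta^2s_1$ tend to zero at either end of the curve. For $t\ge1$,
\[
g(s_t,i_t)\le r+\beta(s_t-s_\infty),\qquad \beta(s_t-s_\infty)\le\min\Big\{\beta s_1,\ \beta^2s_1\sum_{j\ge t}i_j\Big\}.
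\]
Near either end, the first term of the minimum gives $i_t\le\{(1+r)/2\}^{t-1}$. The second then gives $i_t\le Cr^t$, with $C$ independent of $R$. As $N_{t+1}\le\beta s_1i_t$, we obtain $A\le C\beta s_1\to0$. So $A$ takes every positive value below its maximum at least twice on the curve. In particular the analytic function $\partial A/\partial R$ is not identically zero, and its zero set is null.
\end{proof}

The next lemma will be applied to both the epidemic and the filter.

\begin{lemma}\label{lem:stab}
Let $(\tilde s_t,\tilde i_t)\in[0,1]^2$ satisfy $(\tilde s_0,\tilde i_0)=(s_0,i_0)+e_0$ and $(\tilde s_t,\tilde i_t)=F_\theta(\tilde s_{t-1},\tilde i_{t-1})+e_t$. Put $\tilde N_{t+1}=\tilde s_t(1-e^{-\beta\tilde i_t})$ and $E_t=\sum_{j=0}^t(t+r^{-j})|e_j|$. There is $c_0>0$ such that, for $\theta\in\Theta$, $E_t\le c_0$ implies
\[
(t+1)|\tilde s_t-s_t|+|\tilde i_t/i_t-1|+|\tilde N_{t+1}/N_{t+1}-1|\le CE_t .
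\]
\end{lemma}
\begin{proof}
Let $d_t=|\tilde s_t-s_t|$, $u_t=|\tilde i_t/i_t-1|$ and $\Sigma_t=\sum_{j\le t}r^ju_j$. On $[0,1]^2$, $g$ is Lipschitz and at least $\rho$. So, as long as $u_{t-1}\le1$,
\[
d_t\le d_{t-1}+Cr^{t-1}u_{t-1}+|e_t|,\qquad u_t\le u_{t-1}+C(d_{t-1}+r^{t-1}u_{t-1}+r^{-t}|e_t|).
\]
Summation gives $d_t\le\sum_{j\le t}|e_j|+C\Sigma_{t-1}$ and then $u_t\le CE_t+Ct\Sigma_{t-1}$. Therefore $\Sigma_t\le(1+Ctr^t)\Sigma_{t-1}+Cr^tE_t$, whence
\[
\Sigma_t\le C\sum_{l\le t}r^lE_l\le C\sum_{j\le t}|e_j|\le CE_t/(t+1).
\]
Thus $(t+1)d_t+u_t\le CE_t$. Since $E_t$ is non-decreasing, a small $c_0$ keeps $u_t\le1$ throughout. The bound for $\tilde N_{t+1}$ follows because $s_t\ge c$.
\end{proof}

\paragraph{Law of large numbers up to extinction.}
Put $m_t=nr_*^t$ and $L_n=\log n/\log(1/r_*)$. For a large constant $M$, let $\tau=\max\{t:m_t\ge M\}$, so that $\tau=L_n-O(1)$.

\begin{lemma}\label{lem:data}
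Given $\varepsilon>0$ and any sufficiently large $M$, there is $K$ such that the following hold with probability at least $1-\varepsilon$ for all large $n$, uniformly over true parameters in $\Theta\times\Phi$.

(a) For $1\le t\le\tau$,
\[
\Big|\frac{Z_t}{nN_t^*}-1\Big|\le m_t^{-1/3},\qquad\Big|\frac{y_t}{nN_t^*}-q_t\Big|\le m_t^{-1/3},\qquad m_t^{-1/4}\le q_t\le1-m_t^{-1/4}.
\]

(b) $Z_t\le K$ for $t>\tau$, and $Z_t=0$ for $t>\tau+K$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:stab} to $(S_t,I_t)/n$. The binomial variances give $\E|e_0|\le Cn^{-1/2}$ and, on $\{E_{j-1}\le c_0\}$,
\[
\E(|e_j|\mid\text{past})\le C\sqrt{I_{j-1}}/n\le C(r_*^j/n)^{1/2}.
\]
Define $E_t'$ like $E_t$, with $|e_j|$ multiplied by the indicator of this event for $j\ge1$. Then $\E E'_t\le Cm_t^{-1/2}$. By Markov's inequality and a geometric sum, outside probability $CM^{-1/10}$ we have $E_t'\le m_t^{-2/5}\le c_0$ for all $t\le\tau$. In that case $E_t=E_t'$ by induction. Since $|Z_t/n-\tilde N_t|\le|e_t|$, we get $|Z_t/(nN_t^*)-1|\le Cm_t^{-2/5}$.

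Given such an epidemic, $|y_t-q_tZ_t|>m_t^{3/5}$ has probability at most $Cm_t^{-1/5}$. The bounds on $q_t$ fail with probability at most $Cm_t^{-1/4}$. Summing over $t\le\tau$ proves (a).

On the same event, $I_\tau\le CM$ and $S_\tau/n=s^*_\infty+o(1)$. As $S_t$ decreases, the conditional means of $I_{\tau+j}$ and $Z_{\tau+j}$ are at most $CM\{(1+r_*)/2\}^j$. Markov's inequality gives (b).
\end{proof}

Part (a) implies $y_t=nN_t^*q_t\{1+O(m_t^{-1/12})\}\ge cm_t^{3/4}$ for $t\le\tau$. In particular,
\begin{equation}\label{eq:zeros}
k_n=(T-L_n)_++O_P(1).
\end{equation}

\paragraph{The filter at an arbitrary parameter.}
Define
\[
H=\min(T,\lfloor L_n\rfloor),\qquad H'=\max\{t\le T:m_t\ge H^{36}\},\qquad\eta=(\log H)^2/H .
\]
For large $n$ we have $H'\le\tau$. Either $H'=H=T$, or $T>H'$ and all of $H',H,\tau$ equal $L_n-O(\log H)$. Let $\cG$ be the event of Lemma \ref{lem:data}, with two further requirements whose probabilities tend to one:
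\[
q_t\le1-H^{-2}\ \text{ for }t\le H;\qquad\text{if }T>H',\quad q_t\le1-H^{-1/2}\ \text{ for }H'<t\le\tau .
\]
Deterministic bounds below hold on $\cG$, for $M$ large and then $n$ large. Constants $C_M$ may depend on $M$ and $K$. As $\varepsilon$ is arbitrary, these bounds yield statements in probability. We let the data and the filter continue beyond $T$ when convenient.

By Lemma \ref{lem:det}(b), with $a=\log(A/A_*)$ and $b=H\log(r/r_*)$,
\begin{equation}\label{eq:xi}
\xi_t:=\log(N_t/N_t^*)=a+bt/H+O(e^{-ct}|\theta-\theta_*|).
\end{equation}
From now on let $(\tilde s_t,\tilde i_t)=(\bar S_t,\bar I_t)/\bar n_t$. This sequence has the form in Lemma \ref{lem:stab}, with $e_0=0$ and $|e_t|\le2|\Delta_t|/\bar n_t$. Put $\cE_t=n^{-1}\sum_{j=1}^t(t+r^{-j})|\Delta_j|$, which also bounds $|\bar n_t/n-1|$. For a small $c_1>0$, it follows that $\cE_t\le c_1$ implies
\begin{equation}\label{eq:filter}
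(t+1)|\tilde s_t-s_t|+\Big|\frac{\bar I_t}{ni_t}-1\Big|+\Big|\frac{\Lambda_{t+1}}{nN_{t+1}}-1\Big|\le C\cE_t\le\frac12 .
\end{equation}

We first treat stretches of time on which the cap is inactive.

\begin{lemma}\label{lem:uncapped}
Let $t_0\le t_1\le\tau$, with $t_0=0$ or $t_1\le2t_0$, and let $\cE_{t_0}\le H^{-3}$. Suppose that $|\xi_t|\le1$ and $q_te^{-\xi_t}\le1-\frac14(m_t^{-1/4}+H^{-2})$ for $t_0<t\le t_1$. Then for these $t$,
\[
\bar q_t<1,\qquad\cE_t\le2H^{-3}+C/m_t,\qquad\psi_t=h_\varphi(q_te^{-\xi_t})+O(m_t^{-1/12}+H^{-3}).
\]
\end{lemma}
\begin{proof}
Use induction on $t$. The bound on $\cE_{t-1}$ and \eqref{eq:filter} give $y_t/\Lambda_t=q_te^{-\xi_t}+O(m_t^{-1/3}+H^{-3})<1$. By Lemma \ref{lem:step}(a), $\bar q_t<1$ and $|\Delta_t|\le C$. Since $nr^t\asymp m_t$,
\[
\cE_t\le2\cE_{t_0}+C(t^2+r^{-t})/n\le2H^{-3}+C/m_t .
\]
Finally $\bar q_t=(y_t-\Delta_t)/\Lambda_t=q_te^{-\xi_t}\{1+O(m_t^{-1/12}+H^{-3})\}$, and the last three terms in Lemma \ref{lem:step}(b) are $O(1/y_t)$.
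\end{proof}

When the cap is active, the filter can be pulled far from its deterministic limit. The next lemma shows that this costs too much likelihood to happen at a maximizer. For a fixed constant $B$, call $(\theta,\varphi)$ \emph{competitive} if $\Psi(\theta,\varphi)\ge-BH$.

\begin{lemma}\label{lem:comp}
Every competitive parameter satisfies $\cE_{H'}\le H^{-3}$ and, for $t\le H'$,
\begin{equation}\label{eq:comp}
\xi_t\ge\log q_t-H^{-2},\qquad\psi_t\le h_\varphi(q_te^{-\xi_t})+H^{-2}.
\end{equation}
For every parameter, $\sum_{H'<t\le T}\psi_t\le C\log H$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:step}, $\psi_t\le C-\kl(y_t,y_t-\Delta_t)$ if $y_t\ge1$, and $\psi_t\le0$ otherwise. Only $O(\log H)$ counts in $(H',T]$ are positive. This proves the last claim, and shows that each $\kl$ term is at most $CH$ at a competitive parameter.

For $\Delta\ge0$ we have $\kl(y,y-\Delta)\ge\Delta^2/(2y)$. With Lemma \ref{lem:step}(a), this gives $|\Delta_t|\le C\sqrt{Hy_t}$ for $t\le H'$. For these $t$ we also have $y_t\ge cH^{27}$, so $|\Delta_t|\le CH^{-13}y_t$ and $y_t\le2\Lambda_t$.

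Suppose $\cE_{t-1}\le c_1$. Then $\Lambda_j\asymp nr^j$ for $j\le t$ by \eqref{eq:filter}, so $|\Delta_j|\le C(Hnr^j)^{1/2}$. Hence
\[
\cE_t\le C(H/n)^{1/2}(t+r^{-t/2})\le C\{H/(nr^t)\}^{1/2}\le C(H/y_t)^{1/2}\le CH^{-13}.
\]
By induction this holds up to $H'$. Therefore $\bar q_t=q_te^{-\xi_t}\{1+O(H^{-3})\}$. Now \eqref{eq:comp} follows from $\bar q_t\le1$ and Lemma \ref{lem:step}(b).
\end{proof}

It remains to follow the filter through extinction.

\begin{lemma}\label{lem:tail}
Suppose $T>H'$, $|\theta-\theta_*|=O(\eta)$ and $\cE_\tau\le c_1$. Then
\begin{equation}\label{eq:scalar}
\Lambda_{t+1}=\{r_*\Lambda_t+(r_*-\rho_*)\Delta_t\}\{1+O(\eta)\},\qquad t>H'.
\end{equation}
For $j\ge1$ we have $c\rho^j\le\Lambda_{\tau+j}\le C_Me^{-cj}$ and $|\psi_{\tau+j}|\le C_Me^{-cj}$.
\end{lemma}
\begin{proof}
By \eqref{eq:filter}, $\tilde s_t=s_\infty^*+O(\eta)$ for $H'\le t\le\tau$. In each use of this lemma we shall also have $|\xi_\tau|\le1$, and we include this among its hypotheses. It gives $nr^\tau\asymp M$, and so $\bar I_\tau\asymp M$.

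Since $\Delta_t\ge-\Lambda_t$, the sequence $\tilde s_t$ is non-increasing. So for $t>\tau$,
\[
\rho\bar I_{t-1}\le\bar I_t\le\tfrac12(1+r_*)\bar I_{t-1}+y_t .
\]
This gives the upper bound on $\Lambda_{\tau+j}$, and $\sum_{t>\tau}(\Lambda_t+|\Delta_t|)\le C_M$. Thus $|\tilde s_t-\tilde s_\tau|\le C_M/n$ for $t>\tau$. For all $t\ge H'$ it follows that
\[
\Lambda_{t+1}/\bar I_t=\beta\tilde s_t+O(\tilde i_t)=r_*-\rho_*+O(\eta).
\]
This gives the lower bound on $\Lambda_{\tau+j}$. Substituting it in $\bar I_t=\rho\bar I_{t-1}+(\Lambda_t+\Delta_t)$, a sum of non-negative terms, gives \eqref{eq:scalar}. For $j\le K$, $\psi_{\tau+j}$ is bounded because it is continuous in $(\Lambda_{\tau+j},\varphi)$ and $y_{\tau+j}\le K$. For $j>K$ use Lemma \ref{lem:step}(c).
\end{proof}

We stress that Lemma \ref{lem:tail} is proved, and is used, only under the additional hypothesis $|\xi_\tau|\le1$ stated in its proof.

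\section{Asymptotic estimation theory}\label{sec:theory}

We use two assumptions, each only where it is mentioned.

\begin{assumption}\label{as:id}
The point $\theta_*$ has no twin in $\Theta$.
\end{assumption}
\begin{assumption}\label{as:nd}
In the coordinates $(R,r)$, $\zeta:=\partial\log A/\partial R$ is non-zero at $\theta_*$.
\end{assumption}

Assumption \ref{as:nd} holds for almost every $\theta_*$ by Lemma \ref{lem:det}(c). By the inverse function theorem, it implies Assumption \ref{as:id} when $\Theta$ is small enough.

\subsection{The consistency threshold}

Write $\KL(\varphi)=\int_0^1f_{\varphi_*}\log(f_{\varphi_*}/f_\varphi)$.

\begin{theorem}\label{thm:threshold}
(a) If $\limsup T/L_n\le1$, then $(A(\hat\theta),r(\hat\theta),\hat\varphi)\to(A_*,r_*,\varphi_*)$ in probability. Under Assumption \ref{as:id}, also $\hat\theta\to\theta_*$ in probability.

(b) Along any subsequence on which $T/L_n\to1+\lambda$ with $\lambda\in(0,\infty]$,
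\[
G(\hat\varphi)\ge G_\lambda-o_P(1),\qquad\text{where}\quad G_\lambda:=\max_{\varphi\in\Phi}\{G(\varphi)-\KL(\varphi)/\lambda\}>G(\varphi_*).
\]
So $\hat\varphi$ stays a fixed distance from $\varphi_*$ with probability tending to one. If $\lambda=\infty$, then $\hat\sigma^2$ converges in probability to the largest value that $\Phi$ allows.

(c) For the corrected LawPAL, the conclusions of (a) hold for every $T\to\infty$.

All three parts remain true if $(\hat\theta,\hat\varphi)$ is a draw from the corresponding approximate posterior, for a continuous positive prior density on $\Theta\times\Phi$.
\end{theorem}
\begin{proof}
Let $k=k_n$ for LawPAL and $k=0$ for its correction. Define
\[
\cC(a,b,\varphi)=\int_0^1\E\,h_\varphi(q_1e^{-a-bx})\,dx,\qquad\cC_*=\cC(0,0,\varphi_*).
\]
On the cone $\{a\ge0,\ a+b\ge0\}$, the difference $\cC_*-\cC(a,b,\varphi)$ is the integral over $x$ of the Kullback--Leibler divergence between the laws of $q_1$ and $e^{a+bx}q'$, where $q'\sim f_\varphi$. Comparing supports shows that it vanishes only at $(0,0,\varphi_*)$.

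\emph{Lower bound.} If $|\theta-\theta_*|\le H^{-4}$, then $|\xi_t|\le CH^{-3}$ for $t\le H$. Apply Lemma \ref{lem:uncapped} with $t_0=0$ and $t_1=\min(\tau,T)$. If $T>\tau$, then $\tau\le H$, so $|\xi_\tau|\le1$ and Lemma \ref{lem:tail} also applies. Uniformly over these $\theta$ and all $\varphi$,
\begin{equation}\label{eq:lower}
\Psi(\theta,\varphi)=\sum_{t\le\min(\tau,T)}h_\varphi(q_t)+O_P(1)=H\{\cC_*-\KL(\varphi)\}+o_P(H).
\end{equation}
Hence, for each fixed $\varphi'\in\Phi$, a maximizer satisfies
\begin{equation}\label{eq:near}
\Psi(\hat\theta,\hat\varphi)+kG(\hat\varphi)\ge H\{\cC_*-\KL(\varphi')\}+kG(\varphi')-o_P(H+k).
\end{equation}
So does a posterior draw, because the set $\{|\theta-\theta_*|\le H^{-4},\ |\varphi-\varphi'|\le H^{-1}\}$ has prior mass at least $cH^{-10}=e^{-o(H)}$.

\emph{Upper bound.} Fix $B>|\cC_*|+\max_\Phi\KL$ and consider competitive parameters. The coordinate $a$ is bounded by compactness. Since $h_\varphi(x)\le C+\log x$, Lemma \ref{lem:comp} gives $\sum_{t\le H'}\xi_t\le CH$, so $b\le C$.

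Given $x\in\{0,1\}$ and $\varepsilon'>0$, with probability tending to one some $t\in[\sqrt H,H']$ has $|t/H-x|<\varepsilon'$ and $\log q_t>-\varepsilon'$. By \eqref{eq:xi} and \eqref{eq:comp}, $a+bt/H\ge-2\varepsilon'$ for this $t$. It follows that $b\ge-C$, and then that $\min(a,a+b)\ge-o_P(1)$, uniformly.

The functions $h_\varphi(qe^{-a-bx})-\log q$ are uniformly bounded and Lipschitz for bounded $(a,b)$, so the law of large numbers holds uniformly. By Lemma \ref{lem:comp},
\begin{equation}\label{eq:upper}
\Psi(\theta,\varphi)/H\le\cC(a,b,\varphi)+o_P(1)\le\cC_*+o_P(1)
\end{equation}
uniformly over competitive parameters. All other parameters have $\Psi/H<-B<\cC_*$.

\emph{Conclusion.} In (a) and (c), $k=o_P(H)$ by \eqref{eq:zeros}. Taking $\varphi'=\varphi_*$ in \eqref{eq:near} shows that the estimator is competitive with probability tending to one. Then \eqref{eq:upper} and uniqueness of the maximum on the cone give
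\begin{equation}\label{eq:cons}
(\hat a,\hat b,\hat\varphi)\to(0,0,\varphi_*)\quad\text{in probability}.
\end{equation}
This proves (a) and (c), using compactness of $\Theta$ for the claim about $\hat\theta$.

In (b), $k/H\to\lambda$. Combining \eqref{eq:near} and \eqref{eq:upper} and dividing by $k$ gives $G(\hat\varphi)\ge G(\varphi')-\KL(\varphi')/\lambda-o_P(1)$. At $\varphi_*$ the gradient of $\KL$ vanishes and that of $G$ does not, so $G_\lambda>G(\varphi_*)$. For $\lambda=\infty$, recall that $G$ increases strictly with $\sigma^2$.
\end{proof}

\subsection{Rates and limit laws}

Put $w=|a|+|b|$. Under Assumptions \ref{as:id} and \ref{as:nd} we have $|\theta-\theta_*|\le Cw$ on $\Theta$, so $|\xi_t|\le Cw$ for $t\le2H$. The next lemma shows that, near the truth, the end of the outbreak has no effect on $\Psi$ beyond an additive constant. Define
\[
Q(\theta,\varphi)=\sum_{t\le H'}\{h_\varphi(q_te^{-\xi_t})-h_{\varphi_*}(q_t)\}.
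\]

\begin{lemma}\label{lem:local}
Let Assumptions \ref{as:id} and \ref{as:nd} hold. Uniformly over $w\le\eta$ and $|\varphi-\varphi_*|\le\sqrt\eta$:

(a) if $(\theta,\varphi)$ is competitive, then $\Psi(\theta,\varphi)-\Psi(\theta_*,\varphi_*)\le Q(\theta,\varphi)+o(1)$;

(b) if $\xi_t\ge\log q_t+H^{-2}$ for all $t\le H'$, then $\Psi(\theta,\varphi)-\Psi(\theta_*,\varphi_*)=Q(\theta,\varphi)+o(1)$.
\end{lemma}
\begin{proof}
The terms with $t\le H'$ are covered by Lemma \ref{lem:comp} in case (a), and by Lemma \ref{lem:uncapped} in case (b) and at the truth. In each case $\cE_{H'}\le H^{-3}$; when $t_0=0$ the proof of Lemma \ref{lem:uncapped} gives $\cE_{H'}\le C/m_{H'}$. It remains to show that $\sum_{t>H'}|\psi_t-\psi_t^*|\to0$ when $T>H'$.

Since $|\xi_t|\le C\eta=o(H^{-1/2})$ for $t\le\tau+1$, Lemma \ref{lem:uncapped} applies with $(t_0,t_1)=(H',\tau)$. As $|\xi_\tau|\le1$, so does Lemma \ref{lem:tail}. Let $x_t=|\log(\Lambda_t/\Lambda_t^*)|$, so that $x_{H'+1}=O(\eta)$. For $H'<t\le\tau$ we have $\Lambda_t\asymp\Lambda_t^*\asymp m_t$. Lemma \ref{lem:step}(a) and $\bar q_t=(y_t-\Delta_t)/\Lambda_t$ give
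\[
|\Delta_t-\Delta_t^*|\le C(|\bar q_t-\bar q_t^*|+\sqrt\eta),\qquad|\bar q_t-\bar q_t^*|\le Cx_t+C|\Delta_t-\Delta_t^*|/m_t .
\]
As $m_t\ge M$ is large, $|\Delta_t-\Delta_t^*|\le C(x_t+\sqrt\eta)$. By \eqref{eq:scalar},
\[
x_{t+1}\le x_t+C(x_t+\sqrt\eta)/m_t+C\eta .
\]
There are $O(\log H)$ steps and $\sum_{t\le\tau}1/m_t\le C$, so $x_t\le C\sqrt\eta$ up to time $\tau+1$. Lemma \ref{lem:step}(b), with $\log\bar q_t=\log(y_t-\Delta_t)-\log\Lambda_t$, now gives $|\psi_t-\psi_t^*|\le C\sqrt\eta$. The sum over $H'<t\le\tau$ is $O(\sqrt\eta\log H)=o(1)$.

After time $\tau$ we have $y_t\le K$, and $\Delta_t$ and $\psi_t$ are continuous functions of $(\Lambda_t,\varphi)$. For fixed $j$, Lemma \ref{lem:tail} confines $\Lambda_{\tau+j}$ to a compact subset of $(0,\infty)$. By \eqref{eq:scalar} and induction on $j$, both $x_{\tau+j}$ and $\psi_{\tau+j}-\psi_{\tau+j}^*$ tend to zero uniformly. The bound $C_Me^{-cj}$ allows us to sum over $j$.
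\end{proof}

Let $\mathbf J$ be the Fisher information of $f_\varphi$ at $\varphi_*$, which is positive definite, and let $\omega=f_{\varphi_*}(1)>0$. Take a Poisson process of intensity $\omega$ on $[0,1]\times[0,\infty)$. Among the lines lying on or below all its points, let $x\mapsto U+Vx$ be the highest at $x=1/2$. Almost surely this line is unique and passes through exactly two points, one on each side of $1/2$.

\begin{theorem}\label{thm:limit}
Let Assumptions \ref{as:id} and \ref{as:nd} hold, and suppose $(T-L_n)_+/\sqrt{L_n}\to\kappa\in[0,\infty)$. Then the LawPAL maximizer satisfies
\begin{gather*}
\sqrt H(\hat\varphi-\varphi_*)\Rightarrow\mathcal N\big(\kappa\mathbf J^{-1}\nabla G(\varphi_*),\ \mathbf J^{-1}\big),\\
H\{R(\hat\theta)-R_*\}\Rightarrow-U/\zeta,\qquad H^2\log\{r(\hat\theta)/r_*\}\Rightarrow-V .
\end{gather*}
Under the same two assumptions, the corrected LawPAL has these limits with $\kappa=0$ for every $T\to\infty$.
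\end{theorem}
\begin{proof}
With $k$ as before, $k/\sqrt H\to\kappa$ in probability by \eqref{eq:zeros}, and \eqref{eq:cons} holds.

\emph{Expansion.} The derivative of $h_\varphi(qe^{-\xi})$ at $\xi=0$ is $q(q-\mu)/\sigma^2-1$. At $\varphi_*$ its mean is $-\int_0^1(qf_{\varphi_*}(q))'\,dq=-\omega$. Put $\mathbf d=\sqrt H(\varphi-\varphi_*)$ and
\[
\mathbf W_n=H^{-1/2}\sum_{t\le H'}\nabla_\varphi\log f_{\varphi_*}(q_t)+\kappa\nabla G(\varphi_*)\Rightarrow\mathcal N(\kappa\nabla G(\varphi_*),\mathbf J).
\]
Taylor's theorem, \eqref{eq:xi} and the law of large numbers give, uniformly on shrinking neighborhoods of $(a,b,\varphi)=(0,0,\varphi_*)$,
\begin{equation}\label{eq:expand}
\begin{split}
Q+k\{G(\varphi)-G(\varphi_*)\}={}&\mathbf d^\top\mathbf W_n-\tfrac12\mathbf d^\top\mathbf J\mathbf d-\omega H(a+b/2)\\
&+o_P(|\mathbf d|+|\mathbf d|^2+Hw).
\end{split}
\end{equation}

\emph{Rates.} Let $t_1$ and $t_2$ maximize $q_t$ over $[H/5,2H/5]$ and $[3H/5,4H/5]$. Then $-\log q_{t_j}=O_P(1/H)$, so \eqref{eq:comp} gives $p_j:=\hat a+\hat bt_j/H\ge-O_P(1/H)$. Now $\hat a+\hat b/2$ is a convex combination of $p_1$ and $p_2$ with weights at least $1/6$, and $\hat w\le C(|p_1|+|p_2|)$. Hence
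\begin{equation}\label{eq:coercive}
\hat a+\hat b/2\ge c\hat w-O_P(1/H).
\end{equation}
By Lemma \ref{lem:comp} and the first equality in \eqref{eq:lower}, $\Psi(\hat\theta,\hat\varphi)-\Psi(\theta_*,\varphi_*)\le Q(\hat\theta,\hat\varphi)+O_P(\log H)$. Comparing the maximizer with the truth, \eqref{eq:expand} and \eqref{eq:coercive} give $|\hat{\mathbf d}|^2+H\hat w=O_P(\log H)$. So Lemma \ref{lem:local}(a) applies with probability tending to one. Repeating the comparison with its sharper bound gives $|\hat{\mathbf d}|^2+H\hat w=O_P(1)$.

\emph{Limits.} The points $(t/H,-H\log q_t)$, $t\le H'$, converge to the Poisson process above, since $H\,\PP(-H\log q_1\le z)\to\omega z$. Let $l_n$ be the line on or below them which is highest at $1/2$. It has $l_n(1/2)\ge0$ and lies below the points at $t_1,t_2$, so its coefficients are tight. By the continuous mapping theorem, $l_n$ and its two contact points converge in distribution to $U+Vx$ and its contact points.

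The lowest point with $t\le\sqrt H$ has height tending to infinity in probability. For $t>\sqrt H$, the remainder in \eqref{eq:xi} is $o(1/H)$. This has two consequences. First, by \eqref{eq:comp}, the line $\hat l(x)=-H(\hat a+\hat bx)$ is at most $l_n+o_P(1)$ at both contact points, and so also at $1/2$. Second, for fixed $\varepsilon'>0$, consider the parameter with $-H(a+bx)=l_n(x)-\varepsilon'$ and $\mathbf d=\mathbf d_n:=\mathbf J^{-1}\mathbf W_n$. With probability tending to one it exists in $\Theta\times\Phi$, by Assumption \ref{as:nd}, and satisfies the hypothesis of Lemma \ref{lem:local}(b). Comparing the maximizer with it gives
\[
\omega\hat l(\tfrac12)-\tfrac12(\hat{\mathbf d}-\mathbf d_n)^\top\mathbf J(\hat{\mathbf d}-\mathbf d_n)\ge\omega\{l_n(\tfrac12)-\varepsilon'\}-o_P(1).
\]
As $\varepsilon'$ is arbitrary, $\hat{\mathbf d}=\mathbf d_n+o_P(1)$ and $\hat l(1/2)=l_n(1/2)+o_P(1)$. The affine function $\hat l-l_n$ is thus $o_P(1)$ at $1/2$, and at most $o_P(1)$ at two points on opposite sides whose distances from $1/2$ are bounded below in probability. Its coefficients are therefore $o_P(1)$, and $H(\hat a,\hat b)\Rightarrow-(U,V)$. Finally, $\hat a=\zeta\{R(\hat\theta)-R_*\}+O_P(H^{-2})$.
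\end{proof}

Thus a record which outlasts the outbreak by order $\sqrt{\log n}$ steps already biases $\hat\varphi$ by the order of its standard error, well before consistency is lost.

\subsection{Lower bounds for all estimators}

Here we also allow $T=\infty$. An estimator is any function of $y_{1:T}$, including one based on the exact likelihood. Write $\vartheta=(\theta,\varphi)$.

\begin{theorem}\label{thm:lower}
(a) Let Assumption \ref{as:nd} hold, and let $(\phi,\delta_n)$ be one of the pairs
\[
(\mu,H^{-1/2}),\qquad(\sigma^2,H^{-1/2}),\qquad(R,H^{-1}),\qquad(r,H^{-2}).
\]
There are $c>0$ and $\vartheta_n\to\vartheta_*$ such that, for all large $n$, every estimator $\tilde\phi$ satisfies
\[
\max_{\vartheta\in\{\vartheta_*,\vartheta_n\}}\PP_\vartheta\{|\tilde\phi-\phi(\vartheta)|\ge c\delta_n\}\ge c .
\]

(b) If $\theta'$ is a twin of $\theta_*$, no estimator of $R$ is consistent at both $(\theta_*,\varphi_*)$ and $(\theta',\varphi_*)$, however $T$ grows with $n$.
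\end{theorem}
\begin{proof}
Let $\Aff(P,P')=\int\sqrt{dP\,dP'}$. The affinity is jointly concave, is multiplicative over products, and does not decrease under a Markov kernel. The two error probabilities of any test between $P$ and $P'$ sum to at least $\Aff(P,P')^2/2$ \citep[Lemma 2.3]{tsy09}.

We first compare single observations. Given $Z_t=z$, the probability of $y\in\{0,\dots,z\}$ is
\[
p_\varphi(y\mid z)=(z+1)^{-1}\,\E f_\varphi(B_{y,z}),
\]
where $B_{y,z}$ is the $(y+1)$th smallest of $z+1$ independent uniform variables. Let $z'\ge z$ and $x=\log\{(z'+1)/(z+1)\}$. Adding further uniform variables gives a coupling with $B_{y,z'}\le B_{y,z}$ and
\[
\E(B_{y,z}-B_{y,z'})=\frac{y+1}{z+2}-\frac{y+1}{z'+2}\le x .
\]
Since $f_\varphi$ is Lipschitz and bounded below on $[0,1]$, we get $p_\varphi(y\mid z')\ge e^{-Cx}p_\varphi(y\mid z)$. Also $\Aff(f_\varphi,f_{\varphi'})\ge e^{-C|\varphi-\varphi'|^2}$. Therefore, for all $z,z'$,
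\begin{equation}\label{eq:aff}
-\log\Aff\{p_\varphi(\cdot\mid z),p_{\varphi'}(\cdot\mid z')\}\le C\Big|\log\frac{z'+1}{z+1}\Big|+C|\varphi-\varphi'|^2\,\mathbb I[z+z'>0].
\end{equation}

Now suppose that $\vartheta_n$ stays in a compact set, which we may take to be $\Theta\times\Phi$, and that
\begin{equation}\label{eq:close}
\sum_{t\le H}|\xi_t(\theta_n)|+H|\varphi_n-\varphi_*|^2\le C .
\end{equation}
Run independent epidemics $Z$ and $Z'$ under $\theta_*$ and $\theta_n$. With probability at least $1/2$, both satisfy the bounds on infection counts in Lemma \ref{lem:data}, each for its own parameter. By \eqref{eq:close}, $nr(\theta_n)^t\asymp m_t$ for $t\le H$. So whenever $t\le H$ and $m_t$ exceeds a large constant,
\[
\Big|\log\frac{Z_t'+1}{Z_t+1}\Big|\le|\xi_t(\theta_n)|+Cm_t^{-1/3},
\]
and these terms have a bounded sum. At the remaining times $t\le T$, both counts are bounded, and both vanish at all but boundedly many of them. By \eqref{eq:aff}, the conditional laws of the two records have affinity at least $c$ on this event. By concavity, the laws of $y_{1:T}$ have affinity at least $c/2$.

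It follows that, under one of the two parameters, any estimator of $\phi$ has error at least $|\phi(\vartheta_n)-\phi(\vartheta_*)|/2$ with probability bounded below. For $\mu$ or $\sigma^2$, shift that coordinate by $H^{-1/2}$. For $R$, shift it by $H^{-1}$ with $r$ fixed. For $r$, shift it by $H^{-2}$ with $R$ fixed. Each choice satisfies \eqref{eq:close} by \eqref{eq:xi}, which proves (a).

For (b), take $\vartheta_n=(\theta',\varphi_*)$. Then $a=b=0$, so \eqref{eq:close} holds again. Twins have different values of $R$ because $(R,r)$ are coordinates.
\end{proof}

\section{Example: the parameter recovery study}\label{sec:example}

Section 5.1 of \citet{w25} uses $s_0=0.995$, $\beta=0.15$, $\gamma=0.1$, $\mu=0.5$ and $\sigma^2=0.1$. These values give $R_*\approx1.576$, $s_\infty^*\approx0.367$ and $r_*\approx0.960$. Hence $L_n\approx208$ for $n=5000$ and $L_n\approx337$ for $n=10^6$. The study has $n\ge5000$ and $T\le200$, so every design has $T<L_n$, and its favorable results agree with Theorem \ref{thm:threshold}(a).

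At these values $e^{G(\varphi_*)}\approx1.13$. Each zero count long after extinction therefore multiplies the approximate likelihood at the truth by about $1.13$, and by more at larger $\sigma^2$. A horizon as short as $T=\lceil30\log n\rceil$ makes $\hat\varphi$ inconsistent, since $1/\log(1/r_*)\approx24.4$.

Finally, $r_0\approx0.903<r_*$. So all but at most one of the transmission parameters with this decay factor have a twin in $(0,\infty)^2$.

\section{Discussion and limitations}

For this SIR model, consistency of LawPAL in the joint regime extends to the duration of the outbreak and, to first order, no further. That limit belongs to the approximation, and subtracting $G(\varphi)$ at zero counts removes it. The logarithmic rates and the twins belong to the model, so they also constrain particle methods and exact likelihood inference.

Our results assume known initial proportions which do not vary with $n$, so they do not cover an outbreak started by a few cases. They concern LawPAL with the mode capped at one; implementations which treat a root above one differently may behave differently. The rates $H^{-1}$ and $H^{-2}$ rely on the jump of the reporting density at $q=1$, and may be fragile if that density is misspecified. Theorem \ref{thm:limit} is stated at a fixed true parameter, and Theorem \ref{thm:lower} matches its rates but not its constants. The probability of confusing two twins is bounded away from zero, but may be very small. Extending the threshold to SEIR models and to time-varying transmission would be a useful next step.

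\end{document}
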